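# Transformers Provably Learn Token Selection from Gap-Free Length Curricula, While No Efficient Learner Can Cross a Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Which context lengths must a training set contain for a model to work at length $T$? We answer this question for sparse token selection with an unknown query map and stochastic positional encodings of a fixed dimension $d_e$ per head. Every list of training lengths has an explicit *coverage* of the scales between $1$ and $T$. If the coverage is large, one pass of SGD on a one-layer softmax transformer learns the task at length $T$. If it is small, no polynomial-time algorithm does noticeably better than predicting zero, assuming subexponential hardness of learning with errors and a small amount of label noise. At polylogarithmic width, the two thresholds agree up to polylogarithmic factors. Up to such factors, the best curriculum with $K$ lengths therefore needs $T^{1/(d_eK)}$ examples, and training at the target length alone needs $T$. Polylogarithmically many examples suffice if the length is doubled repeatedly, or if computation is unlimited.

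## 1 Introduction

Attention can retrieve a few tokens from a context of length $T$ with width only logarithmic in $T$ (Sanford et al., 2023). Wang, Wei, Hsu and Lee (2024) proved that gradient descent finds such a solution on the *sparse token selection* task. They also showed that, with a stochastic positional encoding, the trained model keeps working on longer contexts. Their analysis concerns the population loss, and they ask for a sample complexity guarantee.

With finitely many examples, the lengths of those examples become a design choice. Generalization bounds suggest training at the target length, since they depend on it only logarithmically (Edelman et al., 2022; Mousavi-Hosseini et al., 2025). Length generalization suggests training on short contexts alone. In practice, long-context models are often trained on short contexts first and then extended in several stages (Grattafiori et al., 2024). We ask whether such a procedure can be forced by the learning problem itself.

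> *Q: From which collections of context lengths can token selection at length $T$ be learned efficiently?*

We give a necessary and sufficient condition, up to factors polynomial in the width and $\log T$. Suppose a learner can already locate the right token among $S$ candidates. A much shorter example rarely exposes its remaining error. A much longer example does carry information about that error, but extracting it is cryptographically hard. Progress therefore requires lengths near $S$, or many more examples, and this holds at every $S$ between $1$ and $T$.

### 1.1 Our contributions

**Large coverage suffices for SGD.** For every list of lengths with large coverage, a one-layer transformer trained from zero initialization on the squared loss learns the task at length $T$ (Theorem 1). Each example is used once, in order of increasing length.

**Small coverage defeats every efficient learner.** Under subexponential learning with errors (LWE), one poorly covered scale prevents even weak learning (Theorem 2). This holds for a uniformly random target, for every architecture and optimizer, and for learners that choose their lengths adaptively.

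**The optimal curriculum.** With $K$ distinct lengths, the efficient sample complexity is $T^{1/(d_eK)}$, and geometric spacing attains it (Corollary 1). So every additional stage improves the exponent.

**Two exponential separations.** Polylogarithmically many examples of length $T$ suffice statistically, whereas efficient learners need almost $T$. A transformer trained on a doubling curriculum needs polylogarithmically many examples, whereas a gradient-trained fully-connected network (FCN) needs $\Omega(T)$ on every curriculum (Section 3.5).

### 1.2 Related works

**Learning token selection.** The convergence results of Wang et al. (2024) and Zhang et al. (2026) concern gradient descent on one-layer transformers. Mousavi-Hosseini et al. (2025) separate transformers from other architectures statistically and leave the sample complexity of optimization open. Vural et al. (2026) analyze three empirical gradient steps on a retrieval task. Their lower bound covers methods with noisy access to the attention outputs at initialization, and they ask for a stronger computational lower bound. Zucchet et al. (2025) and Baherwani et al. (2026) find that longer contexts delay the emergence of sparse attention. Theorem 2 shows that such an obstruction can apply to all efficient algorithms.

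**Length generalization.** Randomized positional encodings are due to Ruoss et al. (2023) and Shen et al. (2023). Huang et al. (2024) and Izzo et al. (2025) study when behavior on short inputs determines behavior on long ones. Henry et al. (2026) show that a few long strings can be statistically better than many short ones. These results do not constrain the learner's running time. In our setting, that constraint changes which lengths are best.

**Curricula.** Abbe et al. (2023) prove an advantage of curricula for parities. Rajaraman et al. (2026) obtain subpolynomial query complexity from a self-generated length curriculum. The closest work is Wang et al. (2025). They learn $k$-fold compositions from a doubling curriculum and prove a statistical query lower bound when only the hardest examples are available. We are not aware of an earlier result that classifies all length distributions for an attention task with a matching lower bound against arbitrary efficient algorithms.

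**Cryptographic hardness.** Cryptographic gaps in sample complexity go back to Decatur et al. (1999). Chen and Li (2024) prove lattice-based hardness for attention with many heads on two tokens. Our problem is solvable with $\mathrm{poly}(T)$ examples, so the reduction must locate a polynomial threshold. We borrow Gaussian preimage sampling from Gupte et al. (2022), who used it to reduce LWE to the continuous LWE problem of Bruna et al. (2021). The idea of hiding a true value in an arithmetic progression also underlies the statistical query bound of Diakonikolas et al. (2025) for contaminated regression.

### 1.3 Outline of this paper

Section 2 defines the task and the model. Section 3 states the results and explains the proof ideas. The appendices contain the complete proofs and a discussion of limitations.

## 2 Settings

**Notations:** We write $[L]=\{1,\dots,L\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathbf 1_i$ for a standard basis vector. The head dimension $d_e=r+1\ge2$ is fixed, and $\mathbb S^r$ is the unit sphere in $\mathbb R^{d_e}$. Constants $c,C>0$ may change from line to line. They depend only on $r$ and, in the lower bound, on the LWE exponent.

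### 2.1 Sparse token selection with an unknown query map

In Wang et al. (2024), the query contains a known encoding of the selected positions, so a learner that knows the task needs no data. To pose a learning problem for arbitrary algorithms, we make the map from queries to positions unknown. Let
$$\phi(v)=\frac{(1,v)}{\sqrt{1+\|v\|^2}}\in\mathbb S^r,\qquad v\in\mathbb R^r .$$
A *target* is a tuple $W^*=(W_1^*,\dots,W_q^*)$ of $r\times D$ matrices with $\|W_j^*\|\le1/2$.

**Definition 1.** An input of length $L\ge2$ consists of independent

- tokens $x\sim\mathcal N(0,I_L)$,
- positional encodings $e_{ji}\sim\mathrm{Unif}(\mathbb S^r)$ for $j\in[q]$ and $i\in[L]$, and
- a query $z\sim\mathcal N(0,I_D)$.

The selected positions, which may repeat, and the desired output are
$$y_j=\arg\max_{i\in[L]}\langle e_{ji},\phi(W_j^*z)\rangle,\qquad \mathrm{STS}_q=\frac1{\sqrt q}\sum_{j=1}^q x_{y_j}.$$
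An *example* is an input together with the label $Y=\mathrm{STS}_q+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$ is independent.

The encodings are redrawn for every example, and the same target is used at all lengths. The loss of a predictor $f$ at length $T$ is
$$\mathcal L_T(f)=\mathbb E(f-\mathrm{STS}_q)^2 .$$
The zero predictor has loss $1+(q-1)/T$. For an accuracy $\epsilon\in(0,1/2]$, we collect the lower-order parameters in
$$P=\frac{Dq(1+\sigma)\log(2T)}{\epsilon}.$$
The main regime of interest is $P=\mathrm{polylog}(T)$.

### 2.2 One-layer transformer architecture

**Definition 2.** For $W=(W_1,\dots,W_q)$ and an inverse temperature $\beta>0$, let
$$p_j=\mathrm{softmax}\Big(\big(\beta\langle e_{ji},\phi(W_jz)\rangle\big)_{i\in[L]}\Big),\qquad f_{W,\beta}=\frac1{\sqrt q}\sum_{j=1}^q\langle p_j,x\rangle .$$

This is $q$-head attention with normalized queries (Henry et al., 2020) and fixed value weights. Its size does not depend on $L$.

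**Training algorithm:** Starting from $W=0$, SGD processes example $t$ by the update
$$W\leftarrow W-\eta_t\nabla_W\tfrac12(f_{W,\beta_t}-Y_t)^2 .$$
At test time we use $\beta_{\rm test}=C(T/\epsilon)^3$.

**General learners:** A learner requests examples one at a time and may choose each length after seeing the earlier examples. It then receives a test input of length $T$ and outputs a prediction. It is *efficient* if all of this takes time $\mathrm{poly}(T)$. It may be randomized and non-uniform, and it reads real numbers to $\mathrm{poly}(T)$ bits.

## 3 Main results

### 3.1 Coverage of a curriculum

**Definition 3.** The weight of length $L$ at scale $S$ is
$$\kappa(L,S)=\min\Big\{\Big(\frac LS\Big)^{1/r},\ \frac SL\Big\}.$$
For training lengths $L_1,\dots,L_n$, define
$$\mathrm{cov}(S)=\sum_{t=1}^n\kappa(L_t,S),\qquad \mathrm{cov}_T=\min_{1\le S\le T}\mathrm{cov}(S).$$

Scale $S$ corresponds to knowing the query direction to within an angle $S^{-1/r}$. For $L\le S$, the weight is the order of the probability that such an error changes a selected token. For $L\ge S$, about $L/S$ tokens remain plausible, and the weight is the reciprocal of their number.

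Note that $\log\kappa(L,S)$ is a concave, $1$-Lipschitz function of $\log L-\log S$. In particular,
$$\mathrm{cov}(S')\le\max\{S/S',\,S'/S\}\cdot\mathrm{cov}(S).\tag{1}$$

### 3.2 SGD learns when coverage is large

**Theorem 1.** *There is a constant $C$ with the following property. Let $q,D\ge1$, $\sigma\ge0$ and $T\ge2$, and suppose that $2\le L_1\le\dots\le L_n$ satisfy $\mathrm{cov}_T\ge P^C$. Then there is a schedule $(\eta_t,\beta_t)$, computed from the lengths and $(T,D,q,\sigma,\epsilon)$, such that for every target the final SGD iterate satisfies*
$$\mathbb E\,\mathcal L_T(f_{W,\beta_{\rm test}})\le\epsilon .$$

The proof is in Appendix D. Its starting point is an exact formula for the population gradient. We move the query around a great circle and write the derivative of the loss as a sum over the points where the nearest key changes. Every term has the same sign, at every length and temperature.

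Suppose the current error is at most $1/s$, and set $\beta=s\min\{s,L^{1/r}\}$. The restoring force per unit of error is then at least of order $s^2\kappa(L,s^r)$. The second moment of the gradient is at most of the same order, up to $\mathrm{poly}(P)$. Hence any set of examples with total weight $\mathrm{poly}(P)$ at scale $s^r$ halves the error. Finally, the sorted examples can be cut into consecutive blocks, one for each halving.

### 3.3 No efficient learner succeeds when coverage is small

**Assumption 1 (subexponential LWE).** There is $c_0>0$ such that, for all large $\ell$, there are a modulus $Q\in[2^{\ell^{c_0}},2^\ell]$ and a distribution $\chi$ on $\{-\ell,\dots,\ell\}$ with the following property. Draw $w\sim\chi^\ell$. No circuit of size $2^{\ell^{c_0}}$ distinguishes independent samples
$$(a,\ \langle a,w\rangle+e \bmod Q),\qquad a\sim\mathrm{Unif}(\mathbb Z_Q^\ell),\quad e\sim\chi,$$
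from uniform samples with advantage more than $2^{-\ell^{c_0}}$.

This is the usual subexponential form of the assumption of Regev (2009), in the short-secret normal form of Applebaum et al. (2009).

**Theorem 2.** *Under Assumption 1, there is a constant $C$ with the following property. Let $D,q,\sigma,\epsilon$ be functions of $T$ with*
$$D\ge(\log T)^C,\qquad q\sigma^2\ge D^{4r},\qquad P^C\le T .$$
*Draw the entries of $W^*$ independently and uniformly from $\big[-\frac1{2\sqrt{rD}},\frac1{2\sqrt{rD}}\big]$. Then every efficient learner whose requested lengths always satisfy $\mathrm{cov}_T\le P^{-C}$ has*
$$\mathbb E\,\mathcal L_T\ge1-\epsilon\qquad\text{for all large }T .$$

For example, take $D=\lceil(\log T)^C\rceil$, $q=D^{5r}$, $\sigma=D^{-r/2}$ and $\epsilon=1/\log T$. The label noise then tends to zero, and both the width and $P$ are polylogarithmic.

The proof is in Appendix E. We hide an LWE secret in the digits of the target near resolution $S^{-1/r}$, where $S$ is a poorly covered scale. Examples much shorter than $S$ hardly depend on these digits, so we can generate them without the secret.

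For a long example, LWE samples reveal the query's address modulo a lattice. This leaves a short list of candidate positions, and we correlate the label with the tokens at all of them. The true position then has the correct distribution, and the others are decoys. The key step is to draw a fresh random lattice for every example. Even given the secret, the decoys then contribute only $\mathrm{poly}(D)\cdot S/L$ in KL divergence. So the simulation error of each example is controlled by the same weight $\kappa(L,S)$ that measures its use to SGD.

### 3.4 Optimal curricula

**Corollary 1.** *Let $1\le K\le\log T$. With a suitable choice of at most $K$ lengths, SGD reaches expected loss $\epsilon$ from $T^{1/(d_eK)}P^{C}$ examples. Under the hypotheses of Theorem 2, every efficient learner that uses at most $K$ distinct lengths and at most $T^{1/(d_eK)}P^{-C}$ examples has expected loss at least $1-\epsilon$.*

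*Proof.* Put $N=T^{1/(d_eK)}$. For $k\in[K]$, the length $\lceil N^{1+(k-1)d_e}\rceil$ has weight at least $1/(2N)$ at every $S\in[N^{(k-1)d_e},N^{kd_e}]$. These intervals cover $[1,T]$, so Theorem 1 applies with $N\,\mathrm{poly}(P)$ examples of each length.

Conversely, $\kappa(L,S)>1/N$ only if $S\in(L/N,LN^r)$. On a logarithmic axis this open interval has length $(\log T)/K$, so $K$ such intervals miss some $S\in[1,T]$. At that scale $\mathrm{cov}(S)\le n/N\le P^{-C}$, and Theorem 2 applies. ∎

Evaluating Definition 3 in the same way gives the following efficient sample complexities, each tight up to $\mathrm{poly}(P)$.

| Available lengths | Examples needed |
|---|---|
| $T$ only | $T$ |
| $2$ only | $T^{1/(d_e-1)}$ |
| $2$ and $T$ | $T^{1/d_e}$ |
| the best $K$ lengths | $T^{1/(d_eK)}$ |
| all powers of two up to $T$ | $1$ |

The worst scales in the first three rows are $1$, $T$ and $T^{r/d_e}$. The third row shows that mixing the easiest examples with target-length examples still costs a power of $T$.

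### 3.5 Sample complexity separations

The obstruction in Theorem 2 is computational.

**Proposition 1.** *From $P^C$ examples of length $T$, exhaustive search finds $W$ with $\mathbb E\,\mathcal L_T(f_{W,\beta_{\rm test}})\le\epsilon$.*

To compare architectures, pad the tokens with zeros to obtain $x\in\mathbb R^T$. An FCN of any width and depth has the form $F_\theta(Ax,\text{other inputs})$, where $A$ is the token block of its first layer. Initialize $A$ with i.i.d. centered Gaussian entries, independently of $\theta$.

**Proposition 2.** *After any number of GD or SGD steps on $n$ examples of any lengths at most $T$, this network has $\mathbb E\,\mathcal L_T\ge1-n/T$.*

Both propositions are proved in Appendix C by standard arguments. The second adapts the invariance argument of Ng (2004); see also Mousavi-Hosseini et al. (2025). Together with Theorem 1, it gives an exponential separation in sample size between gradient-trained transformers and gradient-trained FCNs.

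## 4 Conclusion

For this form of sparse token selection, one function of the training lengths determines efficient learnability. Plain SGD on a transformer matches the lower bound for all efficient algorithms. Length generalization carries a learner across a bounded range of scales, and crossing a wider gap costs a power of its width in examples.

Two questions remain. Does Theorem 2 hold for a single head with a constant signal-to-noise ratio? Is there a similar characterization for tasks that compose several retrieval steps?

## A Backgrounds and preliminaries

We use three elementary facts.

- **(F1)** The uniform measure $\mu(\psi)$ of a spherical cap of angular radius $\psi\in[0,\pi]$ satisfies $c\psi^r\le\mu(\psi)\le C\psi^r$ and $\mu'(\psi)\le C\psi^{r-1}$.
- **(F2)** If $0\le\psi\le\psi+t\le\pi$, then $\cos\psi-\cos(\psi+t)\ge2\sin^2(t/2)\ge2t^2/\pi^2$.
- **(F3)** The map $\phi$ sends segments monotonically onto shortest great-circle arcs. Its derivative satisfies $\|h\|/(1+\|v\|^2)\le\|\phi'(v)h\|\le\|h\|$. Thus, for $\|v\|,\|v'\|\le R$,
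$$\frac{\|v-v'\|}{1+R^2}\le\angle(\phi(v),\phi(v'))\le\|v-v'\| .$$

When discussing one head, we drop its index and call $e_1,\dots,e_L$ its keys. For $u\in\mathbb S^r$, let $a(u)$ be the index of the nearest key and let $p(u)=\mathrm{softmax}((\beta\langle e_i,u\rangle)_i)$. We always write $\lambda=L^{1/r}$.

**Lemma 1.** *Let $u,u'\in\mathbb S^r$ be fixed points at angle $\Delta$.*

*(a) $\Pr[a(u)\ne a(u')]\le C\lambda\Delta$.*

*(b) $\Pr[a(u)=a(u')]\le2\exp(-cL\Delta^r)$.*

*(c) If $\beta\ge C(L/\epsilon)^3$, then $\mathbb E[1-p_{a(u)}(u)]\le\epsilon/8$.*

*Proof.* Let $\Gamma$ be the difference between the two smallest angles from $u$ to a key. For $t\le1/\lambda$, a union bound over ordered pairs and (F1) give
$$\Pr[\Gamma\le t]\le L^2\int_0^\pi\mu'(\psi)\cdot Ct(\psi+t)^{r-1}\cdot(1-\mu(\psi))^{L-2}d\psi
\le CL^2t\int_0^\infty(\psi+1/\lambda)^{2r-2}e^{-cL\psi^r}d\psi\le C\lambda t .$$
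For larger $t$ the final bound is trivial.

Part (a) follows because $a(u)\ne a(u')$ forces $\Gamma\le2\Delta$. For (b), a common nearest key is at angle at least $\Delta/2$ from $u$ or from $u'$, so one of two caps of radius $\Delta/2$ is empty. For (c), take $t=c\epsilon/\lambda$, so that $\Pr[\Gamma\le t]\le\epsilon/16$. When $\Gamma>t$, (F2) gives $1-p_{a(u)}(u)\le Le^{-2\beta t^2/\pi^2}\le\epsilon/16$. ∎

**Lemma 2.** *At every length $L$,*
$$\mathcal L_L(f_{W,\beta})=\frac1q\sum_j\mathbb E\|p_j-\mathbf 1_{y_j}\|^2.\tag{2}$$
*Let $y_j(W_j)$ be the index of the key of head $j$ nearest to $\phi(W_jz)$. At length $T$,*
$$\mathcal L_T(f_{W,\beta_{\rm test}})\le\frac\epsilon4+\frac2q\sum_j\Pr[y_j(W_j)\ne y_j].\tag{3}$$

*Proof.* Averaging over $x$ gives $\mathcal L_L=q^{-1}\mathbb E\|\sum_j(p_j-\mathbf 1_{y_j})\|^2$. Given $z$, the summands are independent. They have mean zero because the keys are exchangeable. This proves (2).

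For a probability vector $p$ and any indices $y,\hat y$, we have $\|p-\mathbf 1_y\|^2\le2(1-p_y)$, and $1-p_y$ is at most $1-p_{\hat y}$ plus the indicator of $\hat y\ne y$. Lemma 1(c) now gives (3). ∎

## B Limitation and discussion

Our task is a variant of the one in Wang et al. (2024). The query map is unknown, the tokens are scalars, and each selected position has its own head and block of positional encoding. Only the query weights are trained, and the temperature follows a prescribed schedule.

The head dimension is fixed, and the exponents of $P$ depend on it. Formally substituting $d_e\asymp\log T$ in Corollary 1 makes the power of $T$ constant. This agrees with the length generalization that Wang et al. (2024) prove for near-orthogonal encodings, but our theorems do not cover that regime.

Theorem 2 is conditional on Assumption 1 and requires $q\sigma^2\ge D^{4r}$. This allows vanishing noise when $q$ is a large enough power of $D$, but requires large noise when $q=1$. Theorem 1 and both propositions need neither condition.

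## C Proof details in Section 3.5

**Proof of Proposition 1.** Fix a head $j$. For $k\ne j$, the index $y_k$ is uniform and independent of $z$ and of the keys of head $j$. Hence, for every matrix $M$,
$$\mathbb E[Yx_{y_j(M)}]=q^{-1/2}\Big(\Pr[y_j(M)=y_j]+\frac{q-1}T\Big).$$
Take a $(c\epsilon/T)$-net of $\{\|M\|\le1/2\}$ with logarithmic size at most $CD\log(T/\epsilon)$. By Lemma 1(a) and (F3), it contains an $M$ with $\Pr[y_j(M)\ne y_j]\le\epsilon/16$. Let $W_j$ maximize the empirical mean of $Yx_{y_j(M)}$ over the net.

Given the query and the keys, this statistic is a product of centered Gaussians with variances at most $q+\sigma^2$ and $1$. Its subexponential norm is therefore at most $C\sqrt{q+\sigma^2}$. By Bernstein's inequality and a union bound, $P^C$ examples estimate all the means to within $\epsilon/(32\sqrt q)$, except with probability $\epsilon/16$. Averaged over training, $\Pr[y_j(W_j)\ne y_j]\le3\epsilon/16$. Now apply (3). ∎

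**Proof of Proposition 2.** Condition on the training set and the order of the examples. Let $U$ be the span of the padded training vectors, and let $R$ be the reflection that fixes $U$ and negates $U^\perp$.

Every gradient with respect to $A$ has its rows in $U$, and all gradients depend on $A$ only through its restriction to $U$. Replacing the initialization $A_0$ by $A_0R$ therefore replaces the final parameters $(A,\theta)$ by $(AR,\theta)$. Since $A_0R$ has the law of $A_0$, the predictions at $x$ and at $Rx$ have the same law.

Write $\mathrm{STS}_q=\langle h,x\rangle$, where $h=q^{-1/2}\sum_j\mathbf 1_{y_j}$ is independent of $x$. Averaging the squared errors at $x$ and $Rx$ bounds the expected loss below by $\mathbb E\langle h,\Pi_{U^\perp}x\rangle^2=\mathbb E\|\Pi_{U^\perp}h\|^2$. The $y_j$ are independent and uniform, so $\mathbb E\,hh^\top\succeq I_T/T$. The claim follows from $\dim U^\perp\ge T-n$. ∎

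## D Proof details in Section 3.2

### D.1 The population gradient

By rotation invariance, $G(\Delta)=\mathbb E\,p_{a(u)}(u')$ depends only on $\Delta=\angle(u,u')$. It is the attention that the query $u'$ pays to the token selected by $u$.

**Lemma 3.** *For every $L\ge2$ and $\beta>0$, we have $G'\le0$ on $[0,\pi]$. If $s\ge1$, $\beta=s\min\{s,\lambda\}$ and $0\le\Delta\le1/s$, then*
$$-G'(\Delta)\ge c\,s^2\kappa(L,s^r)\,\Delta .$$

*Proof.* **An exact formula.** Let $u(t)=(\cos t,\sin t,0,\dots,0)$. Then
$$G(\Delta)=\frac1{2\pi}\,\mathbb E\int_0^{2\pi}p_{a(u(t))}(u(t+\Delta))\,dt .$$
Each set $\{t:a(u(t))=i\}$ is an arc, possibly empty. Almost surely, exactly two keys tie at each endpoint. Differentiating the integral over each arc leaves only its boundary terms. Thus a switch from key $i$ to key $i'$ at $t=m$ contributes $(p_i-p_{i'})(u(m+\Delta))$ to the derivative.

Write $\langle e_2-e_1,u(t)\rangle=\gamma\sin(t-m)$ with $\gamma>0$. A switch from key $1$ to key $2$ can occur only at this $m$. It occurs exactly on the event $\mathcal E$ that no other key is closer to $u(m)$. At $u(m+\Delta)$ we have $p_1/p_2=e^{-\beta\gamma\sin\Delta}$. By exchangeability,
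$$-G'(\Delta)=\frac{L(L-1)}{2\pi}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\;p_2(u(m+\Delta))\,\big(1-e^{-\beta\gamma\sin\Delta}\big)\Big].\tag{4}$$
The integrand is nonnegative, which proves the first claim.

**A favorable pair of keys.** Put $\delta=1/(2\lambda)$. For $k=0,\dots,\lfloor\lambda\rfloor$, consider the event that $e_1$ is within angle $\delta/2$ of $u(2k\delta)$ and $e_2$ is within angle $\delta/2$ of $u(2(k+1)\delta)$. These events are disjoint, so their union $\mathcal A$ has probability at least $c\lambda/L^2$.

On the $k$-th event, $\langle e_2-e_1,u(t)\rangle$ is negative at $t=2k\delta$ and positive at $t=2(k+1)\delta$, so $m$ lies between these values. The common angle $\psi_0$ from $u(m)$ to $e_1$ and $e_2$ is then at most $3\delta/2\le1/\lambda$. Also $\gamma\ge2\sin\delta-\delta\ge1/(4\lambda)$. Since $\beta\Delta/\lambda\le1$, on $\mathcal A$ we get
$$1-e^{-\beta\gamma\sin\Delta}\ge c\beta\Delta/\lambda.\tag{5}$$

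**The other keys.** Fix $(e_1,e_2)\in\mathcal A$. Since $\mu(\psi_0)\le\min\{1/2,C/L\}$, the event $\mathcal E$ has conditional probability at least $c$. Given $\mathcal E$, the other keys are uniform outside the cap of radius $\psi_0$ around $u(m)$.

Let such a key $e$ be at angle $\psi_0+t$ from $u(m)$. Expand $u(m+\Delta)=\cos\Delta\;u(m)+\sin\Delta\;u(m+\pi/2)$. Using $\cos\Delta\ge1/2$ and (F2),
$$\beta\langle e-e_2,u(m+\Delta)\rangle\le-\frac{\beta t^2}{\pi^2}+\beta\Delta(t+2\psi_0)\le-\frac{\beta t^2}{\pi^2}+\sqrt\beta\,t+2 .$$
Since $\sqrt\beta\ge\min\{s,\lambda\}$, the conditional mean of the exponential of the left side is at most
$$C\int_0^\infty(1/\lambda+t)^{r-1}e^{-\beta t^2/\pi^2+\sqrt\beta t}\,dt\le C\min\{s,\lambda\}^{-r}.$$
Jensen's inequality and $p_1\le p_2$ now give
$$\mathbb E\big[p_2(u(m+\Delta))\mid e_1,e_2,\mathcal E\big]\ge\frac1{2+CL\min\{s,\lambda\}^{-r}}\ge c\min\{1,s^r/L\}.$$
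Substituting this and (5) into (4) yields $-G'(\Delta)\ge c\beta\min\{1,s^r/L\}\Delta$. In both cases $s\ge\lambda$ and $s<\lambda$, we have $\beta\min\{1,s^r/L\}=s^2\kappa(L,s^r)$. ∎

### D.2 The gradient noise

**Lemma 4.** *Let $s\ge1$ and $\beta=s\min\{s,\lambda\}$, and let $\nabla$ denote the gradient on the sphere. Then*
$$\mathbb E\sum_i\|\nabla p_i(u)\|^2\le C\log(2s)\,s^2\kappa(L,s^r).$$

*Proof.* Let $\tilde e_i$ be the projection of $e_i$ onto $u^\perp$, and put $\bar e=\sum_ip_i\tilde e_i$. Then $\nabla p_i=\beta p_i(\tilde e_i-\bar e)$. The sum in the lemma is therefore at most $H\max_ip_i$, where
$$H=\beta^2\sum_ip_i\|\tilde e_i-\bar e\|^2\le\beta^2 .$$
The function $\log\sum_ie^{\beta\langle e_i,u\rangle}$ has constant expectation on the sphere, so its spherical Laplacian has mean zero. That Laplacian is $H-r\beta\sum_ip_i\langle e_i,u\rangle$. Hence $\mathbb EH\le r\beta$.

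Write $\kappa=\kappa(L,s^r)$. If $s\ge\lambda$, then $\beta=s^2\kappa$ and we are done. Otherwise $\beta=s^2$ and $\kappa=s^r/L$. The number $N$ of keys within angle $1/s$ of $u$ is binomial with mean at least $c/\kappa$, and $\max_ip_i\le e^{1/2}/N$. A Chernoff bound gives, for some $c_1>0$,
$$\mathbb E[H\max_ip_i]\le C\beta\kappa+\min\{r\beta,\ \beta^2e^{-c_1/\kappa}\}.$$
If $1/\kappa\ge(2/c_1)\log\beta$, the second entry of the minimum is at most $\beta e^{-c_1/(2\kappa)}\le C\beta\kappa$. Otherwise the first entry is at most $C\beta\kappa\log\beta$. ∎

**Lemma 5.** *Fix a head $j$, and suppose that $M=W_j-W_j^*$ satisfies $\|M\|\le1/s$ for some $s\ge1$. Let $g=\nabla_{W_j}\frac12(f_{W,\beta}-Y)^2$ on a fresh example of length $L$, with $\beta=s\min\{s,\lambda\}$. There is a constant $c_*>0$ such that, whatever the weights of the other heads,*
$$\langle\mathbb Eg,M\rangle\ge\frac{c_*}q\,s^2\kappa(L,s^r)\|M\|^2,\qquad \mathbb E\|g\|^2\le V_s\,s^2\kappa(L,s^r),$$
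*where $V_s=CD(1+\sigma^2)\log(2s)$.*

*Proof.* Let $\Delta=\angle(\phi(W_jz),\phi(W_j^*z))$. By rotation invariance, $\mathbb E\|p_j\|^2$ does not depend on $W_j$. By (2), the only term of $\frac12\mathbb E(f-Y)^2$ that does is $-q^{-1}\mathbb E\,G(\Delta)$.

By (F3), moving $W_j$ in direction $M$ moves $\phi(W_jz)$ directly away from $\phi(W_j^*z)$ along a great circle. Therefore
$$\langle\mathbb Eg,M\rangle=\frac1q\,\mathbb E\big[-G'(\Delta)\,\|\phi'(W_jz)Mz\|\big],$$
and the integrand is nonnegative by Lemma 3.

The matrix $M$ has at most $r$ nonzero singular values. With probability at least $c$, the coordinates of $z$ along the corresponding singular vectors all have absolute value in $[1/2,1]$. In that case $\|M\|/2\le\|Mz\|\le\|M\|$. By Markov's inequality, we may also require $\|W_j^*z\|\le C$ and keep half of this probability. On the resulting event, (F3) gives $c\|M\|\le\Delta\le1/s$ and $\|\phi'(W_jz)Mz\|\ge c\|M\|$. Lemma 3 gives the first bound.

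For the second bound,
$$\|g\|\le q^{-1/2}\,|f-Y|\,\|z\|\,\Big\|\sum_ix_i\nabla p_i\Big\| .$$
Given the query and the keys, $f-Y$ and $\sum_ix_i\nabla p_i$ are centered and jointly Gaussian, and $f-Y$ has variance at most $\sigma^2+2q$. The conditional mean of $\|g\|^2$ is thus at most $3q^{-1}(\sigma^2+2q)\|z\|^2\sum_i\|\nabla p_i\|^2$. Apply Lemma 4 for each $z$, and then average over $z$. ∎

### D.3 Halving the error

We divide training into epochs, as in Hazan and Kale (2014).

**Lemma 6.** *Let $\delta\in(0,1)$ and $s\ge1$. Consider a block of examples with weights $\kappa_t=\kappa(L_t,s^r)$ and total weight*
$$m=\sum_t\kappa_t\ge\frac{q^2V_s\log^2(1/\delta)}{c_*^2\,\delta}.$$
*Run SGD on this block with $\beta_t=s\min\{s,L_t^{1/r}\}$ and $\eta=q\log(1/\delta)/(c_*s^2m)$. If a head starts with $\|W_j-W_j^*\|\le1/(2s)$, then it ends with $\|W_j-W_j^*\|\le1/(4s)$, except with probability $64\delta$.*

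*Proof.* Let $M_t$ be the error of the head after $t$ steps, and put $R_t=s^2\|M_t\|^2$. Then $R_0\le1/4$ and
$$R_t=R_{t-1}-2\eta s^2\langle g_t,M_{t-1}\rangle+\eta^2s^2\|g_t\|^2 .$$
Stop at the first time that $R_t>1$, and call this an exit. Up to and including that step, Lemma 5 gives
$$\mathbb E_{t-1}R_t\le e^{-2\log(1/\delta)\kappa_t/m}R_{t-1}+\nu_t,\qquad \nu_t=\eta^2s^4V_s\kappa_t .$$
The assumption on $m$ says that $\sum_t\nu_t\le\delta$. Iterating gives $\mathbb E[R_{\rm end};\text{ no exit}]\le\delta^2+\delta\le2\delta$. The probability of no exit together with $R_{\rm end}>1/16$ is therefore at most $32\delta$.

It remains to bound the probability of an exit. Define the stopped sums
$$X=-2\eta s^2\sum_t\langle g_t-\mathbb E_{t-1}g_t,\,M_{t-1}\rangle,\qquad X'=\eta^2s^2\sum_t\|g_t\|^2 .$$
The first is a sum of martingale differences, so $\mathbb EX^2\le4\delta$. Also $\mathbb EX'\le\delta$. Since $\langle\mathbb E_{t-1}g_t,M_{t-1}\rangle\ge0$, an exit forces $X+X'>3/4$. This has probability at most $4\delta/(3/8)^2+\delta/(3/8)\le32\delta$. ∎

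### D.4 Proof of Theorem 1

Let $J$ be the least integer with $2^J\ge C_2T^{1/r}/\epsilon$, where $C_2$ is a large constant. For $0\le k<J$, put $s_k=2^k$ and $S_k=s_k^r$. Then $J\le CP$, and (1) gives $\mathrm{cov}(S_k)\ge(\epsilon/C_2)^r\,\mathrm{cov}_T$.

**Cutting the curriculum into blocks.** Define
$$F_k(t)=\frac1{\mathrm{cov}(S_k)}\sum_{i\le t}\kappa(L_i,S_k).$$
Because $\log\kappa$ is concave in $\log L-\log S$, the ratio $\kappa(L,S_k)/\kappa(L,S_{k-1})$ is nondecreasing in $L$. The lengths are sorted, so $F_k\le F_{k-1}$.

Let $t_{-1}=0$ and $t_k=\min\{t:F_k(t)\ge(k+1)/J\}$. These indices are nondecreasing, and $t_{J-1}=n$. For $k\ge1$,
$$F_k(t_{k-1}-1)\le F_{k-1}(t_{k-1}-1)<k/J .$$
One example has weight at most $1$. Hence, for every $k$, the block $(t_{k-1},t_k]$ has weight at least $\mathrm{cov}(S_k)/J-1$ at scale $S_k$.

**Training.** Put $\delta=\epsilon/(256J)$. The weight required by Lemma 6 is $\mathrm{poly}(P)$, so every block has enough weight if the constant in the theorem is large. Run block $k$ with the schedule of Lemma 6 for $s=s_k$.

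Each head starts with error at most $1/2$. Except with probability $64\delta J=\epsilon/4$, it ends with error at most $2^{-J-1}$. By Lemma 1(a) and (F3), averaged over training,
$$\Pr[y_j(W_j)\ne y_j]\le\frac\epsilon4+CT^{1/r}2^{-J}\le\frac{3\epsilon}8 .$$
Now (3) completes the proof. ∎

## E Proof details in Section 3.3

Put $\ell=\lfloor D/r\rfloor$. We take the constant in Theorem 2 large enough that $\ell^{c_0}\ge\log^2T$. A quantity is *negligible* if it is $T^{-\omega(1)}$. Thus $1/Q$, $e^{-\ell/4}$ and the LWE advantage of every efficient algorithm are negligible. We describe the reduction over the reals. Carrying it out with a sufficiently large polynomial number of bits changes the learner's view negligibly.

Fix a scale $S\ge D^{3r}$ and put $\rho=S^{-1/r}$, so that $8\rho\ell^2\le1$ for large $T$. Call an example *short* if $L\le S$ and *long* otherwise.

In the *real experiment*, the target is drawn as in Theorem 2 and examples follow Definition 1. The *blank experiment* is the same, except that every long example has an independent $\mathcal N(0,1+\sigma^2)$ label.

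**Proposition 3.** *Consider an efficient algorithm with output in $[-1,1]$ whose adaptive requests satisfy $\sum_t\kappa(L_t,S)\le\nu$, whatever answers it receives. Its expected outputs in the real and blank experiments differ by at most*
$$qD^{C}\big(\rho+\nu+\sqrt\nu\big)+T^{-\omega(1)},$$
*where $C$ depends only on $r$.*

### E.1 Two lemmas on decoys

Let $\vartheta=(1+q\sigma^2)^{-1/2}$. For $V\subseteq[L]$, define a law $\mathcal P_V$ on pairs $(g,x)\in\mathbb R\times\mathbb R^L$ as follows. Draw $g\sim\mathcal N(0,1)$. Given $g$, draw independently
$$x_i\sim\mathcal N(\vartheta g,\,1-\vartheta^2)\quad(i\in V),\qquad x_i\sim\mathcal N(0,1)\quad(i\notin V).$$
Comparing covariances shows that under $\mathcal P_{\{y\}}$, the pair $(g/\vartheta,x)$ has the law of $(x_y+\sqrt q\sigma\xi,\,x)$ with $x$ standard Gaussian. Under $\mathcal P_\emptyset$, the term $x_y$ is replaced by an independent standard Gaussian.

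**Lemma 7.** *Let $V_0$ be fixed, and let $V\supseteq V_0$ be random with $|V\setminus V_0|\le1/(4\vartheta^2)$. If $V'$ is an independent copy of $V$, then*
$$\mathrm{KL}\big(\mathbb E_V\mathcal P_V\,\big\|\,\mathcal P_{V_0}\big)\le\Pr[(V\cap V')\setminus V_0\ne\emptyset].$$

*Proof.* We use the usual second moment calculation for mixtures. The likelihood ratio of $\mathcal N(\vartheta g,1-\vartheta^2)$ to $\mathcal N(0,1)$ has mean $1$ and second moment
$$m(g)=(1-\vartheta^4)^{-1/2}\exp\Big(\frac{\vartheta^2g^2}{1+\vartheta^2}\Big).$$
So the chi-square divergence of the mixture equals $\mathbb E\,m(g)^k-1$, where $k=|(V\cap V')\setminus V_0|$. For $1\le k\le1/(4\vartheta^2)$,
$$\mathbb E_g\,m(g)^k\le(1-k\vartheta^4)^{-1/2}(1-2k\vartheta^2)^{-1/2}\le\sqrt{16/15}\cdot\sqrt2<2 .$$
The chi-square divergence is thus at most $\Pr[k\ge1]$, and it bounds the KL divergence. ∎

For $v\in\mathbb R^r$, write $\mathrm{pos}(v)=a(\phi(v))$.

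**Lemma 8.** *Let $v=Mz$ with $\|M\|\le1$. Let $t,t'$ be random vectors in the unit ball of $\mathbb R^r$, where $t$ has density at most $(2r\ell/\rho)^r$. Suppose that $z$, $t$, $t'$ and the keys are independent. Then*
$$\Pr[\mathrm{pos}(v+t)=\mathrm{pos}(v+t')]\le C\ell^r\,S/L .$$

*Proof.* Condition on $v$ and $t'$, and put $R=1+(\|v\|+1)^2$. By (F3) and Lemma 1(b), the probability is at most
$$\Big(\frac{2r\ell}\rho\Big)^r\int_{\mathbb R^r}2e^{-cL(\|h\|/R)^r}\,dh=\frac{C\ell^rR^r}{\rho^rL}.$$
Finally, $\rho^{-r}=S$ and $\mathbb ER^r\le C$. ∎

### E.2 Proof of Proposition 3

For $0\le h\le q$, *experiment $h$* replaces the first $h$ summands $x_{y_1},\dots,x_{y_h}$ in every long label by independent standard Gaussians. Experiment $0$ is real and experiment $q$ is blank. It suffices to show that experiments $h-1$ and $h$ differ by at most $D^C(\rho+\nu+\sqrt\nu)$ plus a negligible term. From now on, $\mathrm{pos}$ refers to the keys of head $h$.

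**The reduction.** It receives a stream of samples that are either LWE samples or uniform. It draws the matrices $W_j^*$ for $j\ne h$, and one more matrix $W^0$, from the prior. It answers a short request with an honest example that uses $W^0$ for head $h$. It answers a long request as follows.

1. Take $r$ new samples from the stream, and stack them as $(A,b)\in\{0,\dots,Q-1\}^{r\times\ell}\times\{0,\dots,Q-1\}^r$. Set $\bar A=(A+U)/Q$ and $\bar b=(b+U')/Q$, where $U$ and $U'$ have independent uniform entries in $[0,1)$.

2. Draw a fresh basis $B=(I_r+U'')/\ell$, where $U''$ has independent uniform entries in $[-\frac1{2r},\frac1{2r}]$. The singular values of $B$ lie in $[\frac1{2\ell},\frac3{2\ell}]$.

3. Draw a standard Gaussian matrix $Z\in\mathbb R^{r\times\ell}$ conditioned on $B^{-1}Z\equiv\bar A\pmod1$. Use its entries as the first $r\ell$ coordinates of $z$. Fill the remaining coordinates with independent standard Gaussians, and draw all keys independently.

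4. Form the set of candidate positions
$$V=\big\{\mathrm{pos}(W^0z+\rho t):\ t\in B(\bar b+\mathbb Z^r),\ \|t\|\le\ell^2\big\}.$$

5. Draw $(g,x)\sim\mathcal P_V$ and independent standard Gaussians $g_1,\dots,g_{h-1}$. Return the tokens, the keys, the query and the label
$$Y=\frac1{\sqrt q}\Big(\sum_{j<h}g_j+\frac g\vartheta+\sum_{j>h}x_{y_j}\Big).$$

In Step 3, each column is a discrete Gaussian on a lattice coset in the fixed dimension $r$. It can be sampled with negligible error by enumerating $\mathrm{poly}(\ell)$ points. Step 4 also enumerates $\mathrm{poly}(\ell)$ points, so the reduction is efficient.

Let $\mathcal K=\{k\in\mathbb Z^r:\|k\|\le5\ell^3\}$. Since $q\sigma^2\ge D^{4r}$, for large $T$ we have
$$|\mathcal K|\le C\ell^{3r}\le1/(4\vartheta^2).\tag{6}$$

**The query is independent of the basis.** Fix $B$, and let $Z_0$ be a standard Gaussian matrix. The columns of $B^{-1}Z_0$ have covariance at least $(2\ell/3)^2I_r$. The Fourier coefficient at $k\in\mathbb Z^r$ of a column's law modulo $1$ is therefore at most $e^{-8\ell^2\|k\|^2}$. Hence $B^{-1}Z_0\bmod1$ is negligibly close to the uniform law, which is the law of $\bar A$.

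In the analysis, we replace the law of $\bar A$ given $B$ by that of $B^{-1}Z_0\bmod1$, and keep all other conditional laws. This costs a negligible amount per request. After this change, $z$ is exactly standard Gaussian and is independent of $B$.

**Case I. Uniform samples.** We compare the simulation with experiment $h$ for the target $W_h^*=W^0$. Short answers are exact.

For a long answer, $\bar b$ is uniform on $[0,1)^r$ and independent of $B$, $z$ and the keys. Moreover,
$$V\subseteq\{\mathrm{pos}(W^0z+\rho B(\bar b+k)):k\in\mathcal K\}.$$
Each vector $\rho B(\bar b+k)$ has norm at most $8\rho\ell^2\le1$ and density at most $(2\ell/\rho)^r$.

Condition on $z$ and the keys, and apply Lemma 7 with $V_0=\emptyset$, as permitted by (6). Then average over $z$ and the keys, and apply Lemma 8 to each pair $k,k'\in\mathcal K$. The example is obtained from $(g,x)$ by the same map as in experiment $h$. So its KL divergence from an example of that experiment is at most
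$$C|\mathcal K|^2\ell^r\,S/L\le C\ell^{7r}\kappa(L,S).\tag{7}$$

**Case II. LWE samples.** Fix the secret $w$, which has $\|w\|_\infty\le\ell$. For any query $z$, let $Z$ be the matrix formed by its first $r\ell$ coordinates. Define the matrix $W^+$ by
$$W^+z=W^0z+\rho Zw .$$
It differs from $W^0$ in at most $r\ell$ entries, each by at most $\rho\ell$. Hence $\|W^+\|\le1$, and the law of $W^+$ is within total variation $\rho r\ell^2\sqrt{rD}$ of the prior. We compare the simulation with experiment $h-1$ for the target $W_h^*=W^+$.

A short answer is correct unless $\mathrm{pos}(W^0z)\ne\mathrm{pos}(W^+z)$. By Lemma 1(a) and (F3), this has probability at most
$$C\lambda\rho\,\mathbb E\|Zw\|\le C\ell^{3/2}\kappa(L,S).\tag{8}$$

For a long answer, write $b\equiv Aw+e\pmod Q$ and put $\zeta=(e+U'-Uw)/Q$. Then $\|\zeta\|_\infty\le3\ell^2/Q$. Since $w$ is an integer vector,
$$\bar b\equiv\bar Aw+\zeta\equiv B^{-1}Zw+\zeta\pmod1 .$$
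It follows that
$$B(\bar b+\mathbb Z^r)=Zw+B(\zeta+\mathbb Z^r).$$
With $v=W^+z$, the points used in Step 4 are thus of the form $v+\rho B(k+\zeta)$ with $k\in\mathbb Z^r$. The true position is $y_h=\mathrm{pos}(v)$.

Consider the event that $\|Zw\|\le\ell^2-1$ and
$$\mathrm{pos}(v+\rho B(k+\zeta))=\mathrm{pos}(v+\rho Bk)\qquad\text{for all }k\in\mathcal K .$$
The first condition fails with probability at most $Ce^{-\ell/4}$, because $Zw\sim\mathcal N(0,\|w\|^2I_r)$ and $\|w\|^2\le\ell^3$. The keys are independent of $(z,B,\zeta)$, so by Lemma 1(a) the second condition fails with probability at most $\mathrm{poly}(\ell)L/Q$. Both probabilities are negligible.

On this event, Step 4 uses the point with $k=0$, and every point it uses has $k\in\mathcal K$. Therefore
$$\{y_h\}\subseteq V\subseteq\{y_h\}\cup\{\mathrm{pos}(v+\rho Bk):k\in\mathcal K\setminus\{0\}\}.\tag{9}$$
Off this event we reset $V=\{y_h\}$ in the analysis. This is a negligible change, after which (9) always holds.

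For $k\in\mathcal K\setminus\{0\}$, the vector $\rho Bk$ has norm at most $1$. Some coordinate of $k$ has $|k_i|\ge1$. Conditioning on all columns of $U''$ except the $i$-th shows that $\rho Bk$ has density at most $(r\ell/\rho)^r$.

Now condition on $z$ and the keys, and apply Lemma 7 with $V_0=\{y_h\}$. Two conditionally independent copies of $V$ come from bases $B,B'$ that are independent of each other, of $z$ and of the keys. By (9), they share a position other than $y_h$ only if $\mathrm{pos}(v+\rho Bk)=\mathrm{pos}(v+\rho B'k')$ for some nonzero $k,k'\in\mathcal K$. Lemma 8 therefore gives the bound (7) again, now relative to experiment $h-1$.

**Combining the requests.** Given the target matrices and the secret, each answer uses fresh randomness. The weights $\kappa(L_t,S)$ sum to at most $\nu$ on every run. By sequential coupling, the errors (8) cost at most $C\ell^{3/2}\nu$ in total variation. By the chain rule and Pinsker's inequality, the divergences (7) cost at most $C\sqrt{\ell^{7r}\nu}$. There are polynomially many requests, so the negligible errors stay negligible.

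Adding the distance between the law of $W^+$ and the prior, the two simulations are within $D^C(\rho+\nu+\sqrt\nu)+T^{-\omega(1)}$ of experiments $h-1$ and $h$, respectively. By Assumption 1, the algorithm's expected outputs in the two simulations differ negligibly. Summing over $h$ proves the proposition. ∎

### E.3 Proof of Theorem 2

Choose $C_1\ge3r$ so large that the bound of Proposition 3 is at most $P^{-7}$ whenever $S\ge P^{C_1}$, $\nu=2P^{-C_1}$ and $T$ is large. Take the constant in the theorem to be at least $2C_1+1$.

Let $\mathcal S$ be the set of powers of two in $[P^{C_1},T/P^{C_1}]$. It has at most $P$ elements, and every point of $[1,T]$ is within a factor $2P^{C_1}$ of one of them. By (1), on every real run of the learner some $S\in\mathcal S$ has $\mathrm{cov}(S)\le P^{-C_1}$. Let $\mathcal E_S$ be the event that $S$ is the smallest such element. These events partition the real runs.

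Put $\Theta=2(1+\sigma^2)^2/\epsilon\le2P^4$ and $m_0=\mathbb E\min\{Y_0^2,\Theta\}$, where $Y_0\sim\mathcal N(0,1+\sigma^2)$. Since $y^2-\min\{y^2,\Theta\}\le y^4/(4\Theta)$,
$$m_0\ge1+\sigma^2-\epsilon/2 .$$

For each $S\in\mathcal S$ we define a distinguisher. It runs the learner within its time bound. It stops and outputs $0$ before any request that would make $\mathrm{cov}(S)$ exceed $P^{-C_1}$. It also outputs $0$ if the learner times out, or if training ends and $\mathcal E_S$ fails. Otherwise it requests one more example, of length $T$. It obtains the learner's prediction $\hat Y$ without revealing the label $Y$, and outputs
$$\frac{\min\{(\hat Y-Y)^2,\Theta\}-m_0}{\Theta}\in[-1,1].$$
The last example is long and has weight $S/T\le P^{-C_1}$. So Proposition 3 applies with $\nu=2P^{-C_1}$.

In the blank experiment, $Y$ has the law of $Y_0$ and is independent of everything the learner sees. Shifting a centered Gaussian can only increase its absolute value in the stochastic order. The expected output is therefore nonnegative in the blank experiment, and at least $-P^{-7}$ in the real one.

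Summing over $S\in\mathcal S$ in the real experiment gives
$$\mathbb E(\hat Y-Y)^2\ge m_0-P\,\Theta\,P^{-7}\ge1+\sigma^2-\frac\epsilon2-2P^{-2}\ge1+\sigma^2-\epsilon .$$
The noise in the test label is independent of $\hat Y$ and of $\mathrm{STS}_q$. Hence
$$\mathbb E\,\mathcal L_T=\mathbb E(\hat Y-Y)^2-\sigma^2\ge1-\epsilon .\qquad∎$$
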